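\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REW}{\mathrm{REW}}
\newcommand{\REG}{\mathrm{REG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ord}{\texttt{OrderScores}}
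\newcommand{\Lnk}{\texttt{LinkScores}}

\title{\textbf{Sort Before You Spend: Minimax Borda Regret of Constrained Dueling Bandits with Transitive Preferences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Borda reward maximization in dueling bandits with $K$ arms, horizon $T$ and resource budget $B$. For $B=\Theta(T)$, Deb, Saha and Banerjee give the regret bound $\tO(K^{1/3}T^{2/3})$. We determine how far it can be improved for transitive preferences, when an arm's mean consumption is the same on both sides of a duel. Under strong stochastic transitivity and the stochastic triangle inequality, the minimax regret is $\tilde\Theta\big(\sqrt{KT}+\min\{K^{1/3}T^{2/3},T^{3/4}\}\big)$, whereas $\cO(\sqrt{KT})$ is achievable without a budget. Thus the earlier rate is optimal up to $K=T^{1/4}$, after which the regret stays at $T^{3/4}$ until $K=T^{1/2}$. In the Bradley--Terry and Thurstone models the minimax regret is $\tilde\Theta(\sqrt{KT}+T^{2/3})$, with no bound needed on the utilities. In general no algorithm attains both rates, and we characterize the trade-off between them. All three results are tight up to logarithmic factors for every budget $K\le B\le T$.
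\end{abstract}

\section{Introduction}
In \emph{Dueling Bandits} \cite{yue}, a learner repeatedly shows two of $K$ items and is told which one is preferred. In applications such as advertising and retail, showing an item also uses money or inventory. Deb, Saha and Banerjee \cite{deb} introduced \emph{Constrained Dueling Bandits} (Constrained-DB) to model this. For Borda rewards they state a regret bound of $\tO\big((\frac{\OPT}{B}+1)K^{1/3}T^{2/3}\big)$, where $\OPT$ is the optimal value. Their lower bounds concern budgets too small for learning, and they suggest that structure in the preferences may help. How much it helps is left open.

For arbitrary preferences, regret of order $K^{1/3}T^{2/3}$ is unavoidable even without a budget \cite{skm}, so that case does not reveal what the budget adds. We work under the two classical assumptions of \cite{yue}, strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). Without a budget, these give Borda regret $\cO(\sqrt{KT})$. A budget $B=\Theta(T)$ with numerical feedback also permits regret $\tO(\sqrt{KT})$ \cite{bks}. We show that the two features together are polynomially harder. An unconstrained learner needs only the order of the arms. A constrained learner must weigh scores against prices, so it needs their values, and these depend on arms it would rather never play.

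\medskip\noindent
\textbf{Informal Problem Setup:} In each round the learner picks two arms, observes the winner and pays both arms' consumption. It earns their Borda scores, which it does not observe. Play ends after $T$ rounds or when a resource runs out. Regret is measured against the best distribution over arms that meets the budget in expectation (see Section~\ref{sec:prelim}).

\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{Lower Bounds:} Under SST and STI, every algorithm has worst-case regret
\[
\Omega\Big(T\sqrt{K/B}+T\min\{(K/B)^{1/3},B^{-1/4}\}\Big).
\]
The second term arises with one resource, known consumptions, and scores separated by $\Omega(1/K)$. For Bradley--Terry and Thurstone preferences we prove the bound with second term $TB^{-1/3}$ (see Section~\ref{sec:lower}).

\item \textbf{Algorithm and Upper Bounds:} We match both bounds up to logarithmic factors, for any number of resources with unknown consumptions and without knowing $\OPT$. The parametric guarantee holds for every known concave link. Its constants depend neither on the link nor on the range of the utilities (see Section~\ref{sec:algo}).

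\item \textbf{The Price of Trusting a Model:} We determine which pairs of guarantees a single algorithm can have on a parametric class and on all instances with SST and STI. For example, let $B=T$ and $K=T^{1/4}$. An algorithm with the optimal $\tO(T^{2/3})$ regret on Bradley--Terry instances has regret $\tilde\Omega(T^{7/9})$ on the larger class, whose minimax rate is $T^{3/4}$. The exponent $7/9$ is attained.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& $K\le T^{1/4}$ & $T^{1/4}\le K\le T^{1/3}$ & $T^{1/3}\le K\le T^{1/2}$ & $K\ge T^{1/2}$\\
\midrule
Upper bound of \cite{deb} & $K^{1/3}T^{2/3}$ & $K^{1/3}T^{2/3}$ & $K^{1/3}T^{2/3}$ & $K^{1/3}T^{2/3}$\\
Minimax, SST and STI & $K^{1/3}T^{2/3}$ & $T^{3/4}$ & $T^{3/4}$ & $\sqrt{KT}$\\
Minimax, Bradley--Terry & $T^{2/3}$ & $T^{2/3}$ & $\sqrt{KT}$ & $\sqrt{KT}$\\
\bottomrule
\end{tabular}
\caption{Borda regret for $B=\Theta(T)$, up to logarithmic factors.}
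\end{table}

\section{Related Works}
\textbf{Dueling Bandits:} Saha, Koren and Mansour \cite{skm} proved the $K^{1/3}T^{2/3}$ rate for Borda regret; see \cite{akash} for a recent multi-dueling treatment. We borrow their idea of hiding information in duels against poor arms. Their instances violate STI, and under SST and STI no unconstrained construction can work (Remark~\ref{rem:budget}). The closest work on estimation is by Falahatgar et al.\ \cite{fal}. Under SST and STI they rank the arms and then learn all pairwise probabilities to accuracy $\delta$ from $\tO(K\min\{K,1/\delta\}/\delta^2)$ duels. Our first estimator also sorts and then uses monotonicity. Heckel et al.\ \cite{heckel} showed that parametric models save at most logarithmic factors in active ranking. With a budget, we find that the saving is polynomial.

\medskip\noindent
\textbf{Constrained Bandits:} For Bandits with Knapsacks, Badanidiyuru, Kleinberg and Slivkins \cite{bks} obtained regret $\tO(\sqrt{K\,\OPT}+\OPT\sqrt{K/B})$. Our Lemma~\ref{lem:cost} is a version of their lower bound. Our algorithm eliminates distributions over arms as in \cite{bks,bls}, with a penalized objective as in \cite{adl} and a Kiefer--Wolfowitz design \cite{kw}. Recent work on conservative dueling bandits \cite{conservative} treats a baseline constraint in place of a budget. We know of no published improvement of the bound in \cite{deb}.

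\medskip\noindent
\textbf{Other Techniques:} Trevisan \cite{trevisan} showed that sorting networks with imprecise comparisons have error proportional to their depth. Their small number of comparisons per item is discussed in \cite{fragile}. Our second estimator uses multilevel Monte Carlo \cite{giles}. The exponent $3/4$ also arises from costly exploration of an interval in bilateral trade \cite{trade}, and trade-offs between nested classes are known for continuum-armed bandits \cite{hadiji}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Existing Concepts from Dueling Bandits}
A preference matrix $P\in[0,1]^{K\times K}$ satisfies $P(i,j)+P(j,i)=1$. Write $\Delta(i,j)=P(i,j)-\frac12$.

\begin{definition}[\textbf{Borda Score}]
The Borda score of arm $i$ is
\[
b(i)=\frac1{K-1}\sum_{j\ne i}P(i,j)=\frac12+\frac1{K-1}\sum_{j\in[K]}\Delta(i,j).
\]
\end{definition}

\begin{definition}[\textbf{SST and STI} \cite{yue}]
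The class $\cS$ consists of the matrices that admit a linear order $\succeq$ on the arms such that, whenever $i\succeq j\succeq k$, we have $\Delta(i,j)\ge0$ and
\[
\max\{\Delta(i,j),\Delta(j,k)\}\le\Delta(i,k)\le\Delta(i,j)+\Delta(j,k).
\]
The left inequality is SST and the right one is STI.
\end{definition}

\begin{definition}[\textbf{Link Models}]
A \emph{concave link} is an odd, continuous, nondecreasing function $g:\R\to[-\frac12,\frac12]$ that is concave on $[0,\infty)$. It is \emph{strict} if it is continuously differentiable and $g'$ is strictly decreasing on $[0,\infty)$. The class $\cL_g$ consists of the matrices with $\Delta(i,j)=g(\theta_i-\theta_j)$ for some utilities $\theta\in\R^K$.
\end{definition}

The Bradley--Terry link $g(x)=(1+e^{-x})^{-1}-\frac12$ and the Thurstone link $g(x)=\Phi(x)-\frac12$, with $\Phi$ the normal distribution function, are strict. A concave link is subadditive on $[0,\infty)$, so $\cL_g\subseteq\cS$.

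\subsection{Our Problem Setup}
\textbf{Constrained Dueling Bandits.} Throughout, $16\le K\le B\le T$. In round $t\le T$ the learner idles or picks arms $x_t,y_t$, possibly equal. In the latter case it observes a Bernoulli outcome with mean $P(x_t,y_t)$ and a consumption vector in $[0,1]^d$ for each of the two arms. Given the pair, the observations are independent of the past. Play stops as soon as the total consumption of some resource exceeds $B$. Arm $i$ has unknown mean consumption $u(i)=(u_r(i))_{r\in[d]}$ on either side of the duel. This is the case $u^*=v^*$ of \cite{deb}, which covers all examples and experiments in that paper. Our lower bounds apply a fortiori to their general model.

\medskip\noindent
\textbf{Benchmark.} Let $\rho=B/(2T)\le\frac12$. A \emph{policy} is a vector $\pi\in\R_+^K$ with $\sum_i\pi_i\le1$, where the missing mass represents idling. Define
\[
\load(\pi)=\max_{r\in[d]}\frac{\ip{\pi}{u_r}}{\rho},\qquad
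f^*=\max\{\ip{\pi}{b}:\load(\pi)\le1\},\qquad \OPT=2Tf^*.
\]
This is the Borda linear program of \cite{deb}, with its two distributions averaged and idling allowed.

\medskip\noindent
\textbf{Regret.} The reward $\REW$ is the sum of $b(x_t)+b(y_t)$ over the duels completed within the budget, and $\REG=\OPT-\REW$. For an algorithm and a class $\mathcal C$ of matrices, $R(\mathcal C)$ denotes the supremum of $\E[\REG]$ over $P\in\mathcal C$ and all consumption distributions.

\begin{remark}[\textbf{Conventions}]
The program written in \cite{deb} has no idle mass. Our upper bounds hold against the larger value above, and our lower bounds use only comparators with $\sum_i\pi_i=1$, so both apply under either convention. Crediting the duel that exceeds the budget changes the regret by at most $2$. We allow ties between arms. The ties in Lemmas~\ref{lem:shift} and~\ref{lem:cost} can be broken by an arbitrarily small perturbation, since a fixed algorithm's expected regret is continuous in the utilities.
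\end{remark}

\noindent
\textbf{Additional Notation.} Let $L=\lceil10\ln(dT)\rceil$. A tilde on order notation hides powers of $L$. Our bounds are expressed through
\[
\Psi(\varepsilon)=\sqrt{\frac KB}+B^{-1/3}+\frac{\min\{K,1/\varepsilon\}}{B\varepsilon^2}.
\]

\section{Lower Bounds}\label{sec:lower}
Fix a strict link $g$. Here and in Appendix~\ref{app:lower}, which contains the full proofs, $c$ and $C$ denote positive constants that depend only on $g$. Let $\sigma=\min\{g'(5),\,g'(1)-g'(2)\}>0$. All instances consume a single resource.

\subsection{Lower Bound under SST and STI}
\begin{lemma}\label{lem:tent}
Let $m$ be an integer with $4\le m\le K/4$, and let $0<\eta\le\sigma/(5m)$. There are instances $\cI_0\in\cL_g$ and $\cI_1,\dots,\cI_m\in\cS$, with the same deterministic consumptions, such that every algorithm satisfies
\[
\E_0[\REG]\ge c\,\frac TB\cdot\frac m{\eta^2}
\qquad\text{or}\qquad
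\max_{k\in[m]}\E_k[\REG]\ge\frac{\eta T}8 .
\]
In each instance, any two Borda scores differ by at least $\sigma/K$.
\end{lemma}

\noindent\emph{Proof sketch.}
Half of the arms are weak and expensive. The others have widely different strengths, and we price them so that all are equally attractive in $\cI_0$. Instance $\cI_k$ slightly improves how one segment of the strong arms fares against the weak ones. Strict concavity leaves enough slack in STI for a tent of height $\eta$ and width $\Theta(1/m)$, so there is room for $\Theta(\min\{K,1/\eta\})$ alternatives. Finding the tent takes $\Omega(m/\eta^2)$ duels with weak arms, each of which costs $\Omega(T/B)$ in regret.

\begin{remark}[\textbf{Ample Budgets}]
The upper bound in \cite{deb} is stated for budgets of order $\max\{K/\epsilon_{\min}^2,T^{3/4}\}$, which we read as a minimum requirement. Here $\epsilon_{\min}$ is the smallest gap between two scores. In Lemma~\ref{lem:tent} we have $K/\epsilon_{\min}^2\le K^3/\sigma^2$. For $B=T$, these instances therefore meet the requirement whenever $K\le(\sigma^2T)^{1/3}$.
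\end{remark}

\begin{remark}[\textbf{The Budget Causes the Difficulty}]\label{rem:budget}
If $P\in\cS$ has top arm $i^*$, Lemma~\ref{lem:rows} gives $0\le b(i^*)-b(i)\le4\Delta(i^*,i)$. Without constraints, Borda regret is thus at most a constant times the usual dueling regret, for which $\cO(\sqrt{KT})$ is achievable \cite{sg}.
\end{remark}

\subsection{Lower Bounds for a Known Link}
\begin{lemma}\label{lem:shift}
Every algorithm has $R(\cL_g)\ge c\,TB^{-1/3}$.
\end{lemma}

\noindent\emph{Proof sketch.}
The learner chooses between a middling arm and an equally priced mixture of a weak arm and a strong arm. Since $g$ is not affine, the right choice depends on the utilities of the remaining arms, which are expensive to examine.

\begin{lemma}[cf.\ \cite{bks}]\label{lem:cost}
Every algorithm has $R(\cL_g)\ge\frac1{16}T\sqrt{K/B}$.
\end{lemma}

The three lemmas combine into the following statement.

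\begin{theorem}\label{thm:lower}
If an algorithm has $R(\cS)\le\varepsilon T$ for some $\varepsilon>0$, then it has $R(\cL_g)\ge c\,T\,\Psi(\varepsilon)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:shift} and~\ref{lem:cost} give the first two terms of $\Psi$. If $\varepsilon>\sigma/180$, the third term is at most $C/B\le C\sqrt{K/B}$. Otherwise apply Lemma~\ref{lem:tent} with $\eta=9\varepsilon$ and $m=\lfloor\min\{K/4,\sigma/(5\eta)\}\rfloor\ge4$. Its second alternative contradicts $R(\cS)\le\varepsilon T$, and its first gives the third term.
\end{proof}

\section{Algorithm and Regret Bound}\label{sec:algo}
The lower bounds suggest accounting separately for two kinds of duels. Our score estimators take a nonempty set $S\subseteq[K]$ and an accuracy $\delta\in[1/T,1]$. They designate some duels between arms of $S$ as \emph{internal}, and we bound the number of these \emph{per arm}. All their other duels are \emph{external}, and we bound the total. An estimator \emph{succeeds} if it returns $\hat b$ with $|\hat b(i)-b(i)|\le\delta$ for all $i\in S$. The next two lemmas hold with $A=C_0L^{11}$, for an absolute constant $C_0\ge1$. Full proofs for this section are in Appendix~\ref{app:upper}.

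\begin{lemma}\label{lem:ord}
There is an estimator \Ord{} that always uses at most $A/\delta^2$ internal duels per arm and at most $A\min\{K,1/\delta\}/\delta^2$ external duels. If $P\in\cS$, it succeeds with probability $1-\cO(T^{-4})$.
\end{lemma}

\begin{lemma}\label{lem:link}
For every concave link $g$ there is an estimator \Lnk{} that always uses at most $A/\delta^2$ internal duels per arm and at most $A/\delta^2$ external duels. If $P\in\cL_g$, it succeeds with probability $1-\cO(T^{-4})$.
\end{lemma}

\Ord{} sorts $S$ approximately and measures scores only where the sorted sequence drops. \Lnk{} locates a random opponent in the sorted list and deduces how every arm of $S$ fares against it. It examines many opponents coarsely and only a few precisely. Up to logarithms, it obtains all $|S|$ scores for the external cost of sampling one score directly.

Algorithm~\ref{alg} keeps a convex set $\Pi$ of plausible policies and halves a tolerance $\alpha$ in each phase. The parameter $\varepsilon$ is the tolerance at which it begins to trust the link.

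\begin{algorithm}[t]
\caption{\texttt{Sort-and-Spend}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\varepsilon\in(0,1]$ and a concave link $g$.
\STATE \textbf{Initialize:} $\Pi=\{\text{all policies}\}$, $\alpha=2/\rho$, and $\alpha_*=2^9\sqrt{AK/B}+B^{-1/3}$.
\WHILE{$\alpha>\alpha_*$}
\STATE Let $I=\{i:\pi_i>0\text{ for some }\pi\in\Pi\}$, and let $\mu\in\Pi$ maximize $\sum_{i\in I}\log\mu_i$.
\STATE Set $n_\alpha=2^{14}AK(1+\alpha)/(\rho\alpha^2)$. For $i\in I$, let $\delta_i$ be the smallest power of two that is at least $\max\{\alpha/64,\sqrt{A/(n_\alpha\mu_i)}\}$.
\STATE For each $\delta<1$ with $S=\{i\in I:\delta_i=\delta\}$ nonempty, obtain $\hat b$ on $S$ from \Ord$(S,\delta)$ if $\alpha>\varepsilon$, and from \Lnk$(S,\delta)$ otherwise. Set $\hat b(i)=\frac12$ if $\delta_i\ge1$.
\STATE For $i\in I$, let $a_i$ be its number of internal duels in this phase. Play $(i,i)$ a further $\lceil n_\alpha\mu_i-a_i/2\rceil$ times. Let $\hat u(i)$ be the average consumption of the first copy of $i$ in these duels.
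\STATE Let $\hat f(\pi)=\ip{\pi}{\hat b}-2\big(\max_r\ip{\pi}{\hat u_r}/\rho-1\big)_+$.
\STATE Update $\Pi\leftarrow\{\pi\in\Pi:\hat f(\pi)\ge\max_\Pi\hat f-\alpha/4\}$ and $\alpha\leftarrow\alpha/2$.
\ENDWHILE
\STATE Fix any $\bar\pi\in\Pi$. In each remaining round play $(i,i)$ with probability $\bar\pi_i$, and idle otherwise.
\end{algorithmic}
\end{algorithm}

\begin{remark}[\textbf{Overcoming Challenges}]
It is noted in \cite{deb} that eliminating arms prevents unbiased estimation of Borda scores. Here every arm remains available for external duels. The bound on internal duels per arm is also important. A common reference arm, or the pivot of a sorting algorithm, would be played far more often than a good policy prescribes and could drain a resource.
\end{remark}

\begin{theorem}\label{thm:upper}
For every concave link $g$ and $\varepsilon\in(0,1]$, with probability $1-\cO(T^{-2})$, Algorithm~\ref{alg} satisfies
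\[
\REG\le
\begin{cases}
\tO\big(T\Psi(\varepsilon)\big)&\text{if }P\in\cL_g,\\
\cO(\varepsilon T)+\tO\big(T\Psi(\varepsilon)\big)&\text{if }P\in\cS.
\end{cases}
\]
The hidden constants are absolute. Since $\REG\le2T$, the bounds also hold in expectation.
\end{theorem}

\noindent\emph{Proof sketch.}
\textbf{Step 1:} A penalized objective controls both the lost reward and the excess consumption of a policy.
\textbf{Step 2:} The choice of $\mu$ makes $\hat f$ accurate on all of $\Pi$, so each phase halves the tolerance. The sets $\Pi$ are nested, so a wrong link cannot undo earlier phases.
\textbf{Step 3:} Internal duels only rearrange plays that $\mu$ would make anyway. Only external duels are charged the full price $\cO(T/B)$.

\begin{corollary}\label{cor}
For all $16\le K\le B\le T$ and every strict link $g$, the infima over algorithms satisfy
\begin{align*}
\inf R(\cS)&=\tilde\Theta\Big(T\sqrt{K/B}+T\min\{(K/B)^{1/3},B^{-1/4}\}\Big),\\
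\inf R(\cL_g)&=\tilde\Theta\Big(T\sqrt{K/B}+TB^{-1/3}\Big).
\end{align*}
Moreover, let $0<\varepsilon_1\le\varepsilon_2\le1$. Having both $R(\cL_g)\le\varepsilon_1T$ and $R(\cS)\le\varepsilon_2T$ requires $\varepsilon_1\ge c\Psi(\varepsilon_2)$. Under that condition, one algorithm attains both guarantees up to logarithmic factors.
\end{corollary}

\begin{proof}
Put $\varepsilon=R(\cS)/T$. Since $\cL_g\subseteq\cS$, Theorem~\ref{thm:lower} gives $\varepsilon\ge c\Psi(\varepsilon)$. Hence $\varepsilon\ge c\sqrt{K/B}$, and either $\varepsilon^3\ge cK/B$ or $\varepsilon^4\ge c/B$. For the matching upper bound, apply Theorem~\ref{thm:upper} with any link and $\varepsilon=\min\{(K/B)^{1/3},B^{-1/4}\}$, for which $\Psi(\varepsilon)\le\sqrt{K/B}+2\varepsilon$. The second line follows from Lemmas~\ref{lem:shift} and~\ref{lem:cost} and from Theorem~\ref{thm:upper} with $\varepsilon=1$. The last claim is the two theorems with $\varepsilon=\varepsilon_2$.
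\end{proof}

For the example in the introduction, take $B=T$, $K=T^{1/4}$ and $\varepsilon_1=T^{-1/3}$. The condition becomes $\min\{K,1/\varepsilon_2\}/\varepsilon_2^2=\cO(T^{2/3})$, that is, $\varepsilon_2=\Omega(T^{-2/9})$.

\section{Conclusion}
Transitivity does not restore $\sqrt{KT}$ Borda regret in Constrained-DB, but it limits how the cost of learning the scores grows with the number of arms. That cost is $T(K_{\mathrm{eff}}/B)^{1/3}$, where $K_{\mathrm{eff}}=\min\{K,B^{1/4}\}$ under SST and STI, and $K_{\mathrm{eff}}=1$ for a known strict link. Our rates are worst-case over $\OPT$, and we have not optimized the logarithmic factors. Sharper bounds for $\OPT\ll T$, and the rate when the link is concave but unknown, are natural next questions.

\appendix
\section{Proof of Lower Bounds}\label{app:lower}
We use three standard facts \cite[Chapters 14--15]{ls}. The divergence $\KL(\mathbb P\|\mathbb P')$ between the laws of the transcript in two instances is the $\mathbb P$-expected sum of the divergences of the observations. For Bernoulli laws, $\KL(p\|q)\le(p-q)^2/(q(1-q))$. Finally, by Pinsker's inequality, every statistic $X\in[0,2T]$ satisfies
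\begin{equation}\label{eq:pinsker}
|\E X-\E'X|\le2T\sqrt{\KL(\mathbb P\|\mathbb P')/2}.
\end{equation}

In the first two proofs the consumptions are deterministic and common to the instances compared. We omit from the transcript the outcome of a duel that exceeds the budget. Let $N_i$ count the appearances of arm $i$ in the other duels, so that $\sum_iN_iu(i)\le B=2T\rho$. For $\nu,\lambda\ge0$, define the \emph{reduced cost} $\kappa_i=\nu+\lambda u(i)-b(i)$. Then
\begin{equation}\label{eq:dual}
\REW=\sum_iN_ib(i)\le2T(\nu+\lambda\rho)-\nu\Big(2T-\sum_iN_i\Big)-\sum_i\kappa_iN_i .
\end{equation}
Note also that a strict link has $g'>0$ and $|g|<\frac12$ everywhere.

\subsection{Proof of Lemma~\ref{lem:tent}}
\textbf{Preferences.} Let $G$ consist of $s=\lfloor K/2\rfloor$ arms with utilities equally spaced on $[3,4]$. Let $H$ consist of the other arms, with utilities equally spaced on $[0,1]$. Endpoints are included in both cases, so any two utilities differ by at least $2/K$. Instance $\cI_0$ has $\Delta_0(i,j)=g(\theta_i-\theta_j)$.

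Put $h=\frac1{s-1}\lfloor\frac{s-1}{m+1}\rfloor$. Since $m+1\le s-1$, we have $\frac1{2(m+1)}\le h\le\frac1{m+1}$. For $k\in[m]$, let $a_k\in G$ be the arm with utility $3+kh$, and define
\[
\phi_k(i)=\big(1-|\theta_i-3-kh|/h\big)_+ .
\]
Then $\sum_k\phi_k(i)\le1$, and $\phi_k$ vanishes on $H$. Since $\eta/h\le2(m+1)\eta\le\sigma/2$,
\begin{equation}\label{eq:slope}
\eta\,|\phi_k(i)-\phi_k(j)|\le\tfrac\sigma2|\theta_i-\theta_j| .
\end{equation}
Instance $\cI_k$ has
\[
\Delta_k(i,j)=g(\theta_i-\theta_j)+\eta\phi_k(i)\mathbf 1\{j\in H\}-\eta\phi_k(j)\mathbf 1\{i\in H\}.
\]
This matrix is skew-symmetric, and $|\Delta_k|\le g(4)+\sigma\le g(5)<\frac12$.

\medskip\noindent
\textbf{Strong Stochastic Transitivity.} Let $\theta_i>\theta_{i'}$. We have $g'\ge\sigma$ on $[-4,4]$, and the term $-\eta\phi_k(j)\mathbf 1\{i\in H\}$ is nondecreasing in $\theta_i$. With \eqref{eq:slope}, this gives
\[
\Delta_k(i,j)-\Delta_k(i',j)\ge\tfrac\sigma2(\theta_i-\theta_{i'})\qquad\text{for every }j.
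\]
Together with skew-symmetry, this proves SST for the order of the utilities. Summing over $j$ shows that scores differ by at least $\sigma/K$. The same holds in $\cI_0$.

\medskip\noindent
\textbf{Triangle Inequality.} Let $\theta_i>\theta_j>\theta_l$, and consider $\Delta_k(i,j)+\Delta_k(j,l)-\Delta_k(i,l)$. It equals its nonnegative value in $\cI_0$ unless $i,j\in G$ and $l\in H$. In that case put $x=\theta_i-\theta_j\le1$ and $y=\theta_j-\theta_l\ge2$. The expression equals
\[
\int_0^x\big(g'(z)-g'(z+y)\big)\,dz+\eta\big(\phi_k(j)-\phi_k(i)\big)\ge\sigma x-\tfrac\sigma2x\ge0 .
\]
Hence $\cI_k\in\cS$.

\medskip\noindent
\textbf{Consumptions.} Write $b_k$ for the scores in $\cI_k$. Let $a_-$ and $a_+$ be the arms with utilities $3$ and $4$, and put
\[
\nu=b_0(a_-),\qquad \lambda=\frac{b_0(a_+)-b_0(a_-)}{2\rho}\ge\frac{\sigma T}B .
\]
In all instances set $u(i)=(b_0(i)-\nu)/\lambda\in[0,2\rho]$ for $i\in G$, and $u(i)=1$ for $i\in H$.

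Let $\pi^k$ put mass $\frac12$ on $a_k$, and mass $\frac12$ on the mixture of $a_-$ and $a_+$ with mean consumption $2\rho-u(a_k)$. This mixture exists because $u(a_-)=0$ and $u(a_+)=2\rho$. Then $\load(\pi^k)=1$ and $\ip{\pi^k}{b_0}=\nu+\lambda\rho$.

\medskip\noindent
\textbf{Regret.} In $\cI_0$ the reduced costs vanish on $G$ and are at least $\lambda$ on $H$. With $N_H=\sum_{i\in H}N_i$, inequality \eqref{eq:dual} gives
\begin{equation}\label{eq:reg0}
\E_0[\REG]\ge\frac{\sigma T}B\,\E_0N_H .
\end{equation}
In $\cI_k$ we have $b_k\le b_0$ on $H$, and $b_k=b_0+\eta'\phi_k$ on $G$, where $\eta'=\eta|H|/(K-1)\ge\eta/2$. The policy $\pi^k$ shows that $\OPT\ge2T(\nu+\lambda\rho)+\eta'T$. With $X_k=\sum_i\phi_k(i)N_i$, inequality \eqref{eq:dual} gives
\begin{equation}\label{eq:regk}
\E_k[\REG]\ge\eta'\,(T-\E_kX_k).
\end{equation}
Only a duel between some $i\in G$ and an arm of $H$ distinguishes $\cI_0$ from $\cI_k$. Its divergence is at most $C\eta^2\phi_k(i)^2$, where $C=(\frac14-g(5)^2)^{-1}$. Therefore $\sum_k\KL(\mathbb P_0\|\mathbb P_k)\le C\eta^2\E_0N_H$. Also $\sum_kX_k\le2T$. By \eqref{eq:pinsker} and Jensen's inequality,
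\[
\frac1m\sum_k\E_kX_k\le\frac{2T}m+2T\sqrt{\frac{C\eta^2\,\E_0N_H}{2m}} .
\]
If $\E_0N_H\le m/(32C\eta^2)$, the right side is at most $3T/4$, and \eqref{eq:regk} gives the second alternative of the lemma. Otherwise \eqref{eq:reg0} gives the first. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}
\textbf{Preferences.} Give arms $1,2,3$ the utilities $-1,0,1$, and give all other arms the utility $-t$, where $t\in[0,1]$. Write $b_t$ for the scores. Let $w(t)=b_t(3)-b_t(1)\in[2g'(2),1]$ and $r(t)=(b_t(2)-b_t(1))/w(t)\le1$. The duels among arms $1,2,3$ cancel in $b_t(2)-\frac12(b_t(1)+b_t(3))$, so
\[
r(t)=\frac12+\frac{K-3}{K-1}\cdot\frac{\psi(t)}{w(t)},\qquad
\psi(t)=g(t)-\frac{g(t-1)+g(t+1)}2 .
\]
We have $2\psi(t)=\int_0^1(g'(t-z)-g'(t+z))\,dz$, and $g'(x)$ is strictly decreasing in $|x|$. Hence $\psi(0)=0$ and $\psi(t)>0$ for $t>0$. It follows that $r\ge\frac12$ and $r(1)-r(0)\ge\psi(1)/2$.

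Let $n=\lceil B^{1/3}\rceil$. There are consecutive multiples $t_-,t_+\in[0,1]$ of $1/n$ such that $r(t_\pm)=\bar r\pm\gamma$, with $\gamma\ge\psi(1)/(4n)$ and $\bar r\in[\frac12,1]$. These define the instances $\cI_\pm$.

\medskip\noindent
\textbf{Consumptions.} In both instances set $u(1)=0$, $u(2)=\rho$, $u(3)=\rho/\bar r\le1$, and $u(i)=1$ for $i>3$.

\medskip\noindent
\textbf{Regret.} In each instance, with its own $b$ and $w$, take $\lambda=w\bar r/\rho$.
\begin{itemize}
\item In $\cI_-$ take $\nu=b(1)$. Then $\kappa_1=\kappa_3=0$ and $\kappa_2=w\gamma$. The mixture of arms $1$ and $3$ with weights $1-\bar r$ and $\bar r$ has load $1$ and value $\nu+\lambda\rho$.
\item In $\cI_+$ take $\nu=b(1)+w\gamma$. Then $\kappa_2=0$ and $\kappa_1=\kappa_3=w\gamma$. Arm $2$ alone has load $1$ and value $\nu+\lambda\rho$.
\end{itemize}
In both cases $\nu\ge\frac12-g(2)>0$. For $i>3$ we have $b(i)\le b(2)\le\nu+\lambda\rho$, so $\kappa_i\ge\lambda/2\ge wT/(2B)$. With $N'=\sum_{i>3}N_i$, inequality \eqref{eq:dual} yields
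\[
\E_-[\REG]\ge\frac cn\,\E_-N_2+\frac{cT}B\,\E_-N',\qquad
\E_+[\REG]\ge\frac cn\,(2T-\E_+N_2).
\]
The instances differ only in duels involving an arm $i>3$, and there by at most $g'(0)/n$. All probabilities lie within $g(2)$ of $\frac12$. Thus $\KL(\mathbb P_-\|\mathbb P_+)\le C\,\E_-N'/n^2$.

If this divergence exceeds $\frac12$, then $\E_-[\REG]\ge cTn^2/(2CB)$. Otherwise \eqref{eq:pinsker} gives $\E_+N_2-\E_-N_2\le T$, and the two regrets sum to at least $cT/n$. Both bounds have order $TB^{-1/3}$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}
Let all utilities be equal, so that every score is $\frac12$. Put $\eta=\frac12\sqrt{K/B}\le\frac12$. Consumptions are independent Bernoulli variables. In $\cI_0$ every arm has mean $\rho(1+\eta)$. In $\cI_k$ the mean of arm $k$ is lowered to $\rho$, so $\OPT=T$.

In this proof, let $N_i$ count all appearances of arm $i$, including those in the last duel, and let $N=\sum_iN_i\le2T$. Choose $k$ with $\E_0N_k\le2T/K$. Then $\KL(\mathbb P_0\|\mathbb P_k)\le2\rho\eta^2\cdot2T/K=\frac12$, so \eqref{eq:pinsker} gives $\E_kN_k\le9T/8$. The total consumption is at most $B+2$. Taking expectations,
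\[
\rho(1+\eta)\,\E_kN-\rho\eta\,\E_kN_k\le B+2 .
\]
Finally, $\REW\le N/2$ and $\eta B\ge K/2\ge8$. Hence
\[
\E_k[\REG]\ge\frac{\eta(T-\E_kN_k/2)-2T/B}{1+\eta}\ge\frac23\Big(\frac7{16}-\frac14\Big)\eta T=\frac{\eta T}8 .
\]
This is the claimed bound. \qed

\section{Proof of Regret Bound}\label{app:upper}
To \emph{measure $\Delta(i,j)$ to accuracy $\eta$}, we average the outcomes of $\lceil L/\eta^2\rceil$ fresh duels and subtract $\frac12$. We measure $b(i)$ by averaging the same number of duels against independent uniform opponents from $[K]\setminus\{i\}$. By Hoeffding's inequality, conditionally on the past, a measurement errs by more than $\eta$ with probability at most $2e^{-2L}$. The choice of $L$ ensures that $L\ge28$, $\lceil\log_2(K+1)\rceil\le L$, $16LT\le2^L$ and $dKL^2e^{-L}\le T^{-4}$.

\subsection{Sorting with Few Duels per Arm}
\begin{lemma}\label{lem:rows}
If $P\in\cS$ and $i\succeq j$, then $0\le\Delta(i,k)-\Delta(j,k)\le2\Delta(i,j)$ for every $k$.
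\end{lemma}

\begin{proof}
If $j\succeq k$, SST and STI place the difference in $[0,\Delta(i,j)]$. If $k\succeq i$, it equals $\Delta(k,j)-\Delta(k,i)$, which lies in the same interval. If $i\succeq k\succeq j$, it equals $\Delta(i,k)+\Delta(k,j)$, and both terms lie in $[0,\Delta(i,j)]$ by SST.
\end{proof}

\begin{lemma}\label{lem:sort}
For $\xi\in(0,1]$, there is a procedure $\mathtt{Sort}(S,\xi)$ that always uses $\cO(L^7/\xi^2)$ internal duels per arm and lists $S$ as $i_0,\dots,i_{s-1}$. Suppose $P\in\cS$, and let $i_0^*\succeq\dots\succeq i_{s-1}^*$ be the true order of $S$. With probability $1-\cO(T^{-4})$,
\begin{equation}\label{eq:sorted}
|b(i_p)-b(i_p^*)|\le2\xi\quad\text{and}\quad\Delta(i_p,i_q)\ge-2\xi\qquad\text{for all }p\le q.
\end{equation}
\end{lemma}

\begin{proof}
Batcher \cite{batcher} gives a network that sorts any $s$ numbers with at most $\lceil\log_2s\rceil^2\le L^2$ layers of disjoint comparators. Run it on $S$. At each comparator, measure $\Delta$ to accuracy $\eta=\xi/(2L^2)$ and put the empirical winner first. Each arm meets at most one comparator per layer, which gives the count.

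Assume all of the at most $KL^2$ measurements are accurate. Fix $k\in[K]$ and label each arm $i$ by $\Delta(i,k)$. A comparator can misorder $i$ and $j$ only if $|\Delta(i,j)|\le\eta$, in which case their labels differ by at most $2\eta$ by Lemma~\ref{lem:rows}. So each layer acts on the labels as an exact layer does, up to an error of $2\eta$ in the sup norm. An exact layer consists of maxima and minima, so it is $1$-Lipschitz in that norm. The exact network outputs $(\Delta(i_p^*,k))_p$, because labels are nonincreasing along the true order. Induction over the layers gives
\[
|\Delta(i_p,k)-\Delta(i_p^*,k)|\le2\eta L^2=\xi\qquad\text{for all }p\text{ and }k.
\]
Summing over $k$ proves the first claim. For $p\le q$ we also get $\Delta(i_p,k)\ge\Delta(i_q,k)-2\xi$, and $k=i_q$ proves the second.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ord}}
Let $\xi=\delta/12$ and run $\mathtt{Sort}(S,\xi)$. To \emph{probe} position $p$, measure $b(i_p)$ to accuracy $\xi$ with external duels, call the result $\hat z_p$, and set $\hat b(i_p)=\hat z_p$. Probe positions $0$ and $s-1$, and process the interval $[0,s-1]$ by the following recursion.

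An interval $[p,q]$ with $q\le p+1$ needs no work. Otherwise, if $\hat z_p-\hat z_q\le7\xi$, assign the estimate $\hat z_p$ to all interior positions. If not, probe $\lfloor(p+q)/2\rfloor$ and process both halves. If more than $2+L/\xi$ probes would be needed, stop and return arbitrary estimates. No position is probed twice, so there are $\cO(L^2\min\{K,1/\delta\}/\delta^2)$ external duels.

Assume that \eqref{eq:sorted} holds and all probes are accurate, which has probability $1-\cO(T^{-4})$. The sequence $z_p=b(i_p^*)\in[0,1]$ is nonincreasing, and $|\hat z_p-z_p|\le3\xi$ at probed positions. An interval that is split has $z_p-z_q>\xi$. Intervals at the same depth have disjoint interiors, so at most $1/\xi$ of them are split. Splits occur at no more than $L$ depths, so the limit on probes is not exceeded. For an interior position $r$ of an interval that is not split,
\[
\hat z_p-10\xi\le z_q\le z_r\le z_p\le\hat z_p+3\xi .
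\]
Hence $|b(i_r)-\hat z_p|\le12\xi=\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:link}}
Inverting $g$ can magnify errors without bound. The next lemma shows that this does no harm along a chain of arms that is nearly decreasing. Let $g(\infty)=\sup g$ and $g^-(x)=\inf\{z\ge0:g(z)\ge x\}\in[0,\infty]$. Then $g(g^-(x))$ is the projection of $x$ onto $[0,g(\infty)]$. Define
\[
x_1\oplus\dots\oplus x_h=g\big(g^-(x_1)+\dots+g^-(x_h)\big)\in[0,\tfrac12].
\]

\begin{lemma}\label{lem:chain}
Let $P\in\cL_g$. Suppose that arms $j_0,\dots,j_h$ and numbers $x_1,\dots,x_h$ satisfy $\Delta(j_{r-1},j_r)\ge-\eta$ and $|x_r-\Delta(j_{r-1},j_r)|\le\eta$ for all $r\in[h]$. Then
\[
|(x_1\oplus\dots\oplus x_h)-\Delta(j_0,j_h)|\le3h\eta .
\]
\end{lemma}

\begin{proof}
Concavity gives $|g(y+z)-g(y'+z)|\le|g(y)-g(y')|$ for $y,y',z\in[0,\infty]$. Replacing one summand at a time,
\begin{equation}\label{eq:concave}
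\Big|g\Big(\sum_ry_r\Big)-g\Big(\sum_ry_r'\Big)\Big|\le\sum_r|g(y_r)-g(y_r')|\qquad\text{for }y_r,y_r'\in[0,\infty].
\end{equation}
Let $z_r=\theta_{j_{r-1}}-\theta_{j_r}$, $a=\sum_r(z_r)_+$ and $t=\sum_r(-z_r)_+$, so that $\Delta(j_0,j_h)=g(a-t)$. The number $g((z_r)_+)$ is the projection of $\Delta(j_{r-1},j_r)$ onto $[0,g(\infty)]$, so it is within $\eta$ of $g(g^-(x_r))$. By \eqref{eq:concave}, $x_1\oplus\dots\oplus x_h$ is within $h\eta$ of $g(a)$.

By subadditivity, $g(t)\le\sum_rg((-z_r)_+)\le h\eta$. It remains to check that $0\le g(a)-g(a-t)\le2g(t)$. For $a\ge t$ this follows from subadditivity. For $a<t$ the difference is $g(a)+g(t-a)\le2g(t)$.
\end{proof}

We now describe \Lnk. Let $\zeta=2^{-J}$ be the largest power of two that is at most $\delta/(8L)$. Then $\zeta\ge1/(16LT)$, so $J\le L$.

\medskip\noindent
\textbf{Step 1: Preferences within $S$.} Run $\mathtt{Sort}(S,\xi)$ with $\xi=\zeta/(12L)$. Measure $\Delta(i_p,i_q)$ to accuracy $\xi$ for each dyadic pair of positions $(p,q)=(a2^l,(a+1)2^l)$, where $a,l\ge0$ are integers. Each arm belongs to at most $2L$ such pairs. All these duels are internal, and there are $\cO(L^{11}/\delta^2)$ per arm.

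Any positions $p<q$ are joined by an increasing path of at most $2L$ dyadic pairs. Let $\hat\Delta(i_p,i_q)$ be the $\oplus$-sum of the measurements along such a path, and let $\hat\Delta(i_p,i_p)=0$. With probability $1-\cO(T^{-4})$, \eqref{eq:sorted} holds and all measurements are accurate. Lemma~\ref{lem:chain} with $\eta=2\xi$ then gives
\begin{equation}\label{eq:within}
|\hat\Delta(i_p,i_q)-\Delta(i_p,i_q)|\le\zeta\quad\text{and}\quad\Delta(i_p,i_q)\ge-\zeta\qquad\text{for all }p\le q.
\end{equation}
For the error analysis, condition on an outcome of Step 1 that satisfies \eqref{eq:within}. All remaining duels are external.

\medskip\noindent
\textbf{Step 2: One opponent.} Given $j\in[K]$ and $l\in[J]$, we construct a vector $V_l(j)\in[-\frac12,\frac12]^S$. Start with $p=-1$ and $q=s$. While $q>p+1$, let $r=\lfloor(p+q)/2\rfloor$ and measure $\Delta(i_r,j)$ to accuracy $2^{-l}$, obtaining $x_r$. Set $p=r$ if $x_r\ge0$, and $q=r$ otherwise. At the end, put
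\[
V_l(j)(i_r)=
\begin{cases}
\hat\Delta(i_r,i_p)\oplus x_p&\text{if }r\le p,\\
-\big((-x_q)\oplus\hat\Delta(i_q,i_r)\big)&\text{if }r\ge q.
\end{cases}
\]
This takes at most $L$ measurements, hence at most $L^24^l$ duels. All measurements are accurate except with probability at most $2Le^{-2L}\le\zeta$. When they are, \eqref{eq:within} lets us apply Lemma~\ref{lem:chain} with $\eta=2^{-l}$ to the chain $i_r,i_p,j$ or to the chain $j,i_q,i_r$. This gives
\begin{equation}\label{eq:column}
|V_l(j)(i)-\Delta(i,j)|\le6\cdot2^{-l}\qquad\text{for all }i\in S.
\end{equation}
Set $V_0(j)=0$, for which \eqref{eq:column} always holds.

\medskip\noindent
\textbf{Step 3: Averaging over opponents.} For each $l\in[J]$, repeat the following $m_l=648L\,4^{J-l}$ times independently. Draw $j$ uniformly from $[K]$, construct $V_l(j)$ and $V_{l-1}(j)$ with fresh duels, and project each coordinate of $V_l(j)-V_{l-1}(j)$ onto $[-18\cdot2^{-l},18\cdot2^{-l}]$. Let $Y_l$ be the average of the resulting vectors. Return
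\[
\hat b(i)=\frac12+\frac K{K-1}\sum_{l=1}^JY_l(i).
\]
The number of external duels is at most $\sum_l2m_lL^24^l=\cO(L^6/\delta^2)$.

By \eqref{eq:column}, the projection has an effect with probability at most $2\zeta$, and it moves a coordinate by at most $1$. So $\E Y_l(i)$ is within $2\zeta$ of $\E[V_l(j)(i)]-\E[V_{l-1}(j)(i)]$, where $j$ is uniform. These differences sum to $\E[V_J(j)(i)]$, which by \eqref{eq:column} is within $7\zeta$ of $\frac1K\sum_j\Delta(i,j)$. Hoeffding's inequality gives
\[
\Pr\big(|Y_l(i)-\E Y_l(i)|>\zeta\big)\le2\exp\Big(-\frac{2m_l\zeta^2}{(36\cdot2^{-l})^2}\Big)=2e^{-L}.
\]
Take a union bound over $i$ and $l$. With probability $1-\cO(T^{-4})$, every $i\in S$ satisfies
\[
|\hat b(i)-b(i)|\le2(3J+7)\zeta\le8L\zeta\le\delta .
\]
The bounds on the numbers of duels did not use the assumption $P\in\cL_g$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We analyze a run that ignores the horizon and the budget. The real run agrees with it until it stops. There are $\cO(\log T)$ phases, each with $\cO(\log T)$ calls to an estimator. Every call has $\delta\ge\alpha_*/64\ge1/T$. Since $\hat f$ is continuous and concave, $\Pi$ is always nonempty, compact and convex.

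\medskip\noindent
\textbf{Step 1: The penalized objective.} Let
\[
f(\pi)=\ip{\pi}{b}-2(\load(\pi)-1)_+,\qquad\gap(\pi)=f^*-f(\pi).
\]
If $\load(\pi)=\lambda>1$, then $\pi/\lambda$ is feasible, so $\ip{\pi}{b}\le\lambda f^*\le f^*+\lambda-1$. Hence every policy satisfies $0\le\gap(\pi)\le2/\rho$ and
\begin{equation}\label{eq:gap}
\load(\pi)\le1+\gap(\pi),\qquad\ip{\pi}{b}\ge f^*-\gap(\pi).
\end{equation}
Fix an optimal feasible policy $\pi^*$. Its gap is zero.

\medskip\noindent
\textbf{Step 2: One phase.} Consider the invariant that $\pi^*\in\Pi$ and $\gap\le\alpha$ on $\Pi$. It holds initially. We show that a phase preserves it, provided its score estimators succeed and its consumption estimates satisfy \eqref{eq:bern} below. Write $n=n_\alpha$.

By convexity, $\Pi$ contains a point that is positive on $I$, so $\mu$ is positive on $I$. First-order optimality of $\mu$ gives
\begin{equation}\label{eq:design}
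\sum_{i\in I}\pi_i/\mu_i\le|I|\le K\qquad\text{for all }\pi\in\Pi .
\end{equation}
By Cauchy--Schwarz, $\sum_{i\in I}\pi_i/\sqrt{\mu_i}\le\sqrt K$. Thus, for $\pi\in\Pi$,
\[
|\ip{\pi}{\hat b-b}|\le\sum_{i\in I}\pi_i\delta_i\le\frac\alpha{32}+2\sqrt{\frac{AK}n}\le\frac\alpha{16}.
\]
Since $a_i\le A/\delta_i^2\le n\mu_i$, the estimate $\hat u(i)$ uses at least $n\mu_i/2$ fresh samples. By Bernstein's inequality, with probability at least $1-2dKe^{-L}$,
\begin{equation}\label{eq:bern}
|\hat u_r(i)-u_r(i)|\le2\sqrt{\frac{Lu_r(i)}{n\mu_i}}+\frac{2L}{n\mu_i}\qquad\text{for all }i\in I,\ r\in[d].
\end{equation}
For $\pi\in\Pi$ we have $\ip{\pi}{u_r}\le\rho(1+\alpha)$ by \eqref{eq:gap}. Cauchy--Schwarz and \eqref{eq:design} then give
\[
|\ip{\pi}{\hat u_r-u_r}|\le2\sqrt{\frac{LK\rho(1+\alpha)}n}+\frac{2LK}n\le\frac{\rho\alpha}{32}.
\]
Therefore $|\hat f-f|\le\alpha/8$ on $\Pi$. So $\pi^*$ survives, and every survivor has gap at most $\alpha/2$, as required.

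Put $\beta=0$ if $P\in\cL_g$, and $\beta=\varepsilon$ if $P\in\cS\setminus\cL_g$. In the first case the argument applies to all phases. In the second it applies to the phases with $\alpha>\varepsilon$, and later phases only shrink $\Pi$. By Lemmas~\ref{lem:ord} and~\ref{lem:link} and a union bound, with probability $1-\cO(T^{-2})$,
\begin{equation}\label{eq:good}
\gap(\mu)\le\alpha+\beta\ \text{ in every phase},\qquad\gap(\bar\pi)\le\alpha_*+\beta .
\end{equation}

\medskip\noindent
\textbf{Step 3: Time, budget and reward.} Outside the external duels, each arm $i$ appears between $2n_\alpha\mu_i$ and $2n_\alpha\mu_i+2$ times in a phase. Let $X$ be a deterministic upper bound on the number of external duels plus $K$ times the number of phases. By Lemmas~\ref{lem:ord} and~\ref{lem:link}, we can take
\[
X=\tO\Big(K+\frac{\min\{K,1/\varepsilon\}}{\varepsilon^2}+\frac1{\alpha_*^2}\Big)=\tO\big(B\Psi(\varepsilon)\big).
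\]
Define
\[
\gamma=\beta+\alpha_*+\frac{2X}B+\frac1T\sum_\alpha\alpha n_\alpha ,
\]
where the sum is over phases. The last term equals $\frac{2^{15}AK}B\sum_\alpha(1+1/\alpha)=\tO(\sqrt{K/B})$. Hence $\gamma\le\beta+\tO(\Psi(\varepsilon))$, and it suffices to prove $\REG=\cO(\gamma T)$. This is trivial if $\gamma>\frac18$, so assume $\gamma\le\frac18$. Then $\alpha_*\le1$, and summing geometric series gives
\[
N:=\sum_\alpha n_\alpha\le\frac{2^{16}AK}{\rho\alpha_*^2}\le\frac T2 .
\]
Let $M=\lfloor T-N-4\gamma T\rfloor\ge0$. Consider the prefix of the run consisting of all phases and the next $M$ rounds. Its length is at most $N+X+M\le T$.

Fix a resource, and sum the conditional means of its consumption over the prefix. During the phases we condition on the chosen pair as well as the past, and afterwards on the past only. By \eqref{eq:gap} and \eqref{eq:good}, this sum is at most
\[
2\rho\sum_\alpha n_\alpha(1+\alpha+\beta)+2X+2\rho M(1+\alpha_*+\beta)\le B\Big(\frac{N+M}T+\gamma\Big)\le(1-3\gamma)B .
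\]
Each round consumes an amount in $[0,2]$, so the conditional variances then sum to at most $2B$. By Freedman's inequality, the probability that \eqref{eq:good} holds and the consumption exceeds the sum of the means by $\gamma B$ is at most $e^{-\gamma^2B/5}\le e^{-L}$. A union bound over resources shows that, with probability $1-\cO(T^{-2})$, the real run completes the prefix.

Scores are nonnegative, so by \eqref{eq:gap} and \eqref{eq:good} the phases earn at least $2\sum_\alpha n_\alpha(f^*-\alpha-\beta)$. By Hoeffding's inequality, the next $M$ rounds earn at least $2M(f^*-\alpha_*-\beta)-\gamma T$, except with probability at most $e^{-\gamma^2T/2}\le e^{-L}$. Adding these,
\[
\REW\ge2(N+M)f^*-3\gamma T\ge\OPT-11\gamma T-2 .
\]
Since $\gamma T\ge1$, this gives $\REG=\cO(\gamma T)$ and completes the proof. \qed

\end{document}
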